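# Concentration Inequalities for Cyclically Dependent Difference Bounds and the Caccetta–Häggkvist Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birrell's generalization of McDiarmid's inequality lets the bound on each one-component difference depend on all later variables, and uses only its mean over those variables. We determine what remains when no such ordering exists, that is, when the digraph recording which bounds depend on which variables has cycles. Exponential concentration is then lost, but a definite number $\kappa(G)$ of moments survives, and we compute this number for every digraph $G$. Up to order $\kappa(G)$ the moments obey McDiarmid-type bounds, with a constant that depends only on the degrees inside strongly connected components. If the shortest directed cycle has length $g$, then $g-73\le\kappa(G)\le g-1$. The assertion that $\kappa(G)=g-1$ for all $G$ is equivalent to the Caccetta–Häggkvist conjecture. We give applications to uniform laws of large numbers and to random optimization problems whose weights have only a first moment.

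## 1 Introduction

This paper concerns functions $\phi$ of independent random variables whose one-component differences are controlled by other variables. Specifically, let $G$ be a digraph on $\{1,\dots,n\}$ with out-neighborhoods $N(i)$, and suppose that

$$|\phi(x)-\phi(x_1,\dots,\tilde x_i,\dots,x_n)|\le\tilde h_i(x_i,\tilde x_i,x_{N(i)}).\tag{1}$$

We seek bounds on $\phi-E[\phi]$ that involve only the averages

$$h_i(x_i,\tilde x_i):=\int\tilde h_i(x_i,\tilde x_i,x_{N(i)})\prod_{j\in N(i)}P_j(dx_j).\tag{2}$$

Birrell [2] obtained such bounds when $N(i)\subset\{i+1,\dots,n\}$, which after relabeling means that $G$ is acyclic. For instance, if $h_i\le c_i$ then $\phi$ is sub-Gaussian with variance proxy $\sum_ic_i^2$, although the $\tilde h_i$ need only be integrable.

We ask what happens when $G$ has cycles. Every ordering of the variables then reveals an argument of some $\tilde h_i$ too early, and the martingale proof gives only an $L^1$ bound. Nevertheless, we show that $h_i\le c_i$ implies

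$$\|\phi-E[\phi]\|_p\le C_d\Big(2p\sum_ic_i^2\Big)^{1/2}\qquad\text{for }2\le p\le\kappa(G),$$

and that every moment of order above $\kappa(G)$ can be infinite. Here $d$ bounds the degrees inside the strongly connected components of $G$.

### 1.1 Contributions

- Theorem 2.5 identifies the exact number of finite moments, endpoint included, with a quantity $\kappa(G)$ defined by explicit linear programs.
- Theorem 3.1 gives moment bounds up to that order with a constant independent of $n$ and $p$. It allows unbounded $h_i$, under a moment generating function (MGF) condition modeled on that of [2].
- Theorem 4.1 shows that the best exponent valid for all digraphs of girth at least $g$ is the reciprocal of the extremal density in the Caccetta–Häggkvist problem. In particular, for bounded $h_i$ the variance is finite as soon as no two bounds depend on each other's variables.
- Theorem 2.6 treats bounds that do not involve $x_i,\tilde x_i$. For an undirected graph with clique number $\omega$, the exponent is then $\omega/(\omega-1)$.

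### 1.2 Related Works

The extensions of McDiarmid's inequality [16] in [12, 15] allow unbounded differences but require control that is uniform in the other variables. The closest work is [2], which removes this uniformity for later variables. Its sequel [3] also telescopes along a fixed ordering and relies on MGF bounds. The moment inequalities of [4] permit arbitrary dependence, but inserting (1) into them requires $\tilde h_i\in L^p$ to bound the $p$-th moment. Differences that are bounded with high probability are treated in [7, 19], and a recent one-sided inequality for heavy tails appears in [9]. To our knowledge, none of these results obtains a moment of order $p>1$ from (1) and (2) alone when $G$ has a cycle. The graphs in [20] describe stochastic dependence, whereas our variables are independent.

Several tools are borrowed. The reduction of an entropy inequality to a linear program uses a lemma of Abo Khamis, Kolaitis, Ngo and Suciu [1]. We also use Finner's inequality [10], Marton's coupling [14], and Latała's device of bounding a sum by a product [13]. The gain in integrability from taking a minimum over several routes is familiar from first-passage percolation [8].

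## 2 The Number of Finite Moments

Digraphs are finite and have no loops or parallel arcs. A pair of opposite arcs counts as a cycle of length two. The girth is the length of a shortest directed cycle. We write $V=\{1,\dots,n\}$, $N[i]=N(i)\cup\{i\}$, and $a(U)=\sum_{j\in U}a_j$ for any family $(a_j)$. Expectations and norms refer to $P=\prod_iP_i$ unless indicated otherwise.

**Assumption 2.1.** Let $(\mathcal X_i,P_i)$, $i\in V$, be probability spaces and $G$ a digraph on $V$. Suppose that:

1. $\phi\in L^1(P)$.
2. For each $i$, (1) holds for $P\times P_i$-a.e. $(x,\tilde x_i)$, with $\tilde h_i$ measurable and $[0,\infty]$-valued.
3. The averages $h_i$ in (2) belong to $L^1(P_i\times P_i)$.

**Definition 2.2.** For nonempty $U\subset V$, define a cost $\ell(U)$ and gains $r_i(U)$ by

$$\ell(\{j\})=1,\quad r_i(\{j\})=1_{j\in N(i)},\qquad\quad\ell(U)=|U|-1,\quad r_i(U)=(|U\cap N[i]|-1)_+\ \text{ if }|U|\ge2.$$

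For nonempty $S\subset V$ let

$$\kappa_S:=\min\Big\{\sum_{U\subset S}b_U\,\ell(U):\ b\ge0,\ \ \sum_{U\subset S}b_U\,r_i(U)\ge1\ \text{ for all }i\in S\Big\},\tag{3}$$

with $\min\emptyset=\infty$. Set $\kappa(G):=\min_S\kappa_S$.

**Remark 2.3.** Think of $U$ as the event that independent labels on its vertices coincide, or take a prescribed value if $|U|=1$. Then $\ell(U)$ counts the constraints in this event, and $r_i(U)$ counts those visible to $\tilde h_i$ once $x_i$ is fixed.

If the subdigraph induced on $S$ has a sink, then $\kappa_S=\infty$. Hence $\kappa(G)=\infty$ for acyclic $G$. A directed cycle of length $g$ has $\kappa(G)=g-1$. Indeed, $b_V=1$ is feasible, and the sum of $r_i(U)$ over any $g-1$ vertices is at most $\ell(U)$.

We now introduce the quantities used in all the proofs. For $T\subset V$ fix a version of $\phi_T:=E[\phi\mid x_T]$ that is a function of $x_T$. For $i\in T$ define

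$$H_i:=\int\tilde h_i(x_i,\tilde x_i,x_{N(i)})\,P_i(d\tilde x_i),\qquad\eta_i:=E[H_i\mid x_i]=\int h_i(x_i,\cdot)\,dP_i,\qquad R_{i,T}:=\frac{E[H_i\mid x_T]}{\eta_i}.$$

The conditional expectations of $H_i$ are defined by integrating out the other coordinates, and $R_{i,T}:=0$ where $\eta_i\in\{0,\infty\}$. Then $R_{i,T}=R_{i,T\cap N[i]}$ and $E[R_{i,T}\mid x_i]\le1$. Integrating (1) shows that, on a set $\Omega_0$ of full measure,

$$|\phi_T-\phi_{T\setminus\{i\}}|\le\eta_iR_{i,T}\qquad\text{for all }i\in T\subset V.\tag{4}$$

We will let the order in which variables are integrated out depend on $x$. The relevant quantity is therefore

$$M_S:=\min_{i\in S}R_{i,S}.$$

**Lemma 2.4.** For every real $k$ with $0<k\le\kappa_S$ we have $E[M_S^k]\le1$.

*Proof.* By monotone convergence it suffices to treat $M=\min\{M_S,L\}$ for $L<\infty$, and we may assume $E[M^k]>0$. Let $Q$ have density $f=M^k/E[M^k]$. For $T\subset S$ put $f_T=E[f\mid x_T]$ and $D(T)=E_Q[\log f_T]$. This is the relative entropy of the $T$-marginal of $Q$. It is finite and nondecreasing, and $D(\emptyset)=0$. It is also supermodular: since $P$ is a product measure, $D(T\cup T')+D(T\cap T')-D(T)-D(T')$ is a conditional mutual information under $Q$.

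Let $s=E_Q[\log M]$, which is finite. Then

$$\log E[M^k]=ks-D(S).\tag{5}$$

For $i\in S$ and $T=N[i]\cap S$, the bound $M\le R_{i,S}$ gives

$$E_Q[Mf_{\{i\}}/f_T]\le E[R_{i,S}f_{\{i\}}]\le1.$$

Jensen's inequality therefore yields

$$s\le D(N[i]\cap S)-D(\{i\}).\tag{6}$$

Next we use the following result [1, Lemma 3.10 of the arXiv version]. *If $F:2^S\to[0,\infty)$ is nondecreasing and submodular with $F(\emptyset)=0$, then there are $b_U\ge0$ such that $F'(T)=\sum_Ub_U1_{U\cap T\ne\emptyset}$ satisfies $F'\le F$, with equality at $S$ and at every singleton.*

Apply this to $F(T)=D(S)|T|-D(T)$. We obtain

$$D(T)-\sum_{j\in T}D(\{j\})=\sum_{j\in T}F(\{j\})-F(T)\le\sum_{|U|\ge2}b_U(|U\cap T|-1)_+,$$

with equality for $T=S$. Redefine $b_{\{j\}}:=D(\{j\})$. Together with (6), this gives

$$\sum_Ub_U\,\ell(U)=D(S),\qquad\sum_Ub_U\,r_i(U)\ge s\quad\text{for all }i\in S.$$

If $s>0$ then $b/s$ is feasible in (3), so $D(S)\ge\kappa_Ss\ge ks$. If $s\le0$ then $D(S)\ge ks$ trivially. In both cases (5) completes the proof. ∎

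**Theorem 2.5.**

1. Under Assumption 2.1, if $h_i\le c_i$ for all $i$, then $\|\phi-E[\phi]\|_p\le2^{n/p}\sum_ic_i$ for every real $p$ with $1\le p\le\kappa(G)$.
2. If $\kappa(G)<\infty$, there is a function $\phi\ge0$ satisfying Assumption 2.1 with $h_i\le1$ for all $i$ and $E[\phi^p]=\infty$ for every $p>\kappa(G)$.

*Proof.* For part 1, fix $x\in\Omega_0$. Starting from $S=V$, repeatedly delete a vertex that attains the minimum $M_S(x)$. By (4),

$$|\phi-E[\phi]|\le\eta(V)\max_SM_S.$$

Now use $\eta_i\le c_i$ and $\max_SM_S^p\le\sum_SM_S^p$, and apply Lemma 2.4.

For part 2, choose $S$ with $\kappa_S=\kappa(G)=:\kappa$. The program (3) has a rational optimizer, say $b_U=m_U/m$ with integers $m_U\ge0$ and $m\ge1$. Let $x_j$ consist of independent labels, one for each level $l\ge1$ and each $U\subset S$ containing $j$. The label indexed by $(l,U)$ is uniform on $\{1,\dots,2^{lm_U}\}$.

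Define two kinds of events at level $l$:

- $A_l$ requires, for each $U$ with $|U|\ge2$, that the $(l,U)$-labels agree on $U$, and that the $(l,\{j\})$-label equal $1$ for each $j\in S$.
- $A_{l,i}$, for $i\in S$, requires agreement only on $U\cap N[i]$, and the value $1$ only for $j\in N(i)\cap S$.

Then $A_l\subset A_{l,i}$, the latter event depends only on $x_{N[i]}$, and

$$P(A_l)=2^{-lm\kappa},\qquad P(A_{l,i}\mid x_i)=2^{-l\sum_Um_Ur_i(U)}\le2^{-lm}.$$

With $w_l=2^{lm}/(2l(l+1))$, define $\phi=\sum_lw_l1_{A_l}$ and $\psi_i=\sum_lw_l1_{A_{l,i}}$. We have $0\le\phi\le\psi_i$ and $E[\psi_i\mid x_i]\le1/2$. Hence (1) holds with

$$\tilde h_i=\psi_i(x_i,x_{N(i)})+\psi_i(\tilde x_i,x_{N(i)})\ \text{ for }i\in S,\qquad\tilde h_i=0\ \text{ for }i\notin S,$$

and $h_i\le1$. For $p>\kappa$ we have $E[\phi^p]\ge w_l^p2^{-lm\kappa}\to\infty$ as $l\to\infty$. ∎

### 2.1 Bounds That Do Not Involve the Changed Variable

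Call the bounds *separated* if each $\tilde h_i$ is a function of $x_{N(i)}$ alone, so that $h_i$ is a constant. Define $\kappa_S^0\ge\kappa_S$ and $\kappa^0(G)\ge\kappa(G)$ by allowing only singletons $U$ in (3).

**Theorem 2.6.** For separated bounds, Lemma 2.4 and both parts of Theorem 2.5 hold with $\kappa^0$ in place of $\kappa$. If $G$ is an undirected graph with clique number $\omega\ge2$, viewed as a symmetric digraph, then $\kappa^0(G)=\omega/(\omega-1)$.

**Remark 2.7.** The complete graph gives the Gagliardo–Nirenberg exponent $n/(n-1)$. Among undirected graphs, the variance is guaranteed to be finite exactly for the triangle-free ones.

*Proof.* Now $R_{i,S}$ depends only on $x_{N(i)\cap S}$ and has mean at most one, so (6) becomes $s\le D(N(i)\cap S)$. For $j\in S$ set

$$a_j=D(S\cap\{1,\dots,j\})-D(S\cap\{1,\dots,j-1\})\ge0.$$

Then $a(S)=D(S)$, and supermodularity gives $D(T)\le a(T)$. The proof of Lemma 2.4 concludes as before with $b_{\{j\}}=a_j$, and part 1 of Theorem 2.5 follows. The construction in part 2 has separated bounds when it uses only singletons.

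By rescaling, $1/\kappa_S^0$ is the maximum of $\min_{i\in S}a(N(i))$ over probability vectors $a$ on $S$. For an undirected graph, this minimum is at most $\sum_ia_i\,a(N(i))$. The Motzkin–Straus theorem [17] bounds the latter by $1-1/\omega$. The uniform vector on a largest clique $S$ attains this value. ∎

## 3 A McDiarmid-Type Inequality with Cyclic Dependence

The bound in Theorem 2.5 has the correct range of exponents, but it deteriorates with $n$ and does not express concentration. The next theorem, which is our main result, removes both defects.

**Theorem 3.1.** Suppose that Assumption 2.1 holds, along with the following:

1. *Degree bound:* $d\ge2$ is an integer, and every vertex is adjacent, in either direction, to at most $d-1$ vertices of its own strongly connected component.
2. *MGF bounds:* $\rho\in[2,\infty]$, and $\xi_i:(0,\infty)\to[0,\infty]$ satisfy
$$1+\|\cosh(\lambda h_i)-1\|_{L^\rho(P_i\times P_i)}\le e^{\xi_i(\lambda)}\qquad\text{for all }\lambda>0.\tag{7}$$

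Then, for every real $p$ with $2\le p\le(1-1/\rho)\kappa(G)$,

$$\|\phi-E[\phi]\|_p\le C_d\inf_{\lambda>0}\frac{p+\sum_i\xi_i(\lambda)}{\lambda},\qquad C_d=64(9d)^{8d^3+4}.\tag{8}$$

For separated bounds, $\kappa(G)$ may be replaced by $\kappa^0(G)$.

**Remark 3.2.** With $\rho=1$, (7) is the MGF hypothesis of [2, Theorem 2.1]. The conclusion of that theorem implies a bound of the form (8) for every $p$. Thus a cycle limits the range of $p$ but leaves the form of the bound intact. Arcs between different components are unrestricted, so $d=2$ is allowed for every acyclic digraph. We have not tried to optimize $C_d$.

The proof occupies the next three subsections. It uses $\kappa(G)$ only through Lemma 2.4, so the separated case needs no further argument. Throughout, set

$$k=\frac{p}{1-1/\rho}\in[p,2p],\qquad\theta=(9d)^4,\qquad K=\theta^{2d^3},$$

and note that $k\le\kappa(G)$.

### 3.1 Localizing the Differences

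List the strongly connected components as $V_1,V_2,\dots$ so that no arc points to an earlier component. Number the vertices consistently with this list, and write $V_{\le a}=V_1\cup\dots\cup V_a$. For $j\in V_a$ let $N^\circ[j]=N[j]\cap V_a$. Each of these sets has at most $d$ elements, and each vertex lies in at most $d$ of them.

Call $U$ *connected* if it lies in one component and induces a connected subgraph when directions are ignored. Traversing a spanning tree shows that at most $d^{2u}$ connected sets of size $u$ contain a given vertex.

Call $j$ *bad* at $x$ if $R_{j,T}(x)>K$ for some $T$ with $j\in T\subset N^\circ[j]$. This depends only on $x_{N^\circ[j]}$. Let $\mathcal C(x)$ be the finest partition of $V$ in which $N^\circ[j]$ lies in a single class for every bad $j$. Its classes, called *clusters*, are connected. Define

$$\tau_U:=\max\Big\{1,\ \max_{\emptyset\ne S\subset U}M_S/K\Big\},\qquad\Sigma_J(x):=\sum_{U\in\mathcal C(x),\ U\cap J\ne\emptyset}\tau_U\,\eta(U),$$

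where the summands are evaluated at $x$. Note that $\tau_U$ depends only on $x_U$ and is nondecreasing in $U$.

**Lemma 3.3.** Let $J\subset V_a$, and let $x,y\in\Omega_0$ agree on $V_{\le a}\setminus J$. Then

$$|\phi_{V_{\le a}}(x)-\phi_{V_{\le a}}(y)|\le2K\big(\Sigma_J(x)+\Sigma_J(y)\big).$$

*Proof.* We first show that if $U\subset V_a$ is a cluster of $x$ and $U\subset T\subset V_{\le a}$, then at $x$

$$|\phi_T-\phi_{T\setminus U}|\le K\tau_U\,\eta(U).\tag{9}$$

For $j\in V_a$ we have $N[j]\cap V_{\le a}=N^\circ[j]$. By (4), each vertex $j\in U$ that is not bad can therefore be deleted at cost at most $K\eta_j$. Delete all of these first. At any later stage, let $T'$ be the current set and $S=T'\cap U$. Every $j\in S$ is bad, so $N^\circ[j]\subset U$ and $R_{j,T'}=R_{j,S}$. Deleting a minimizing $j$ costs at most $M_S\eta_j\le K\tau_U\eta_j$. This proves (9).

Let $W\subset V_a$ be the union of all clusters of $x$ and of $y$ that meet $J$. Consider a cluster $U$ of $x$ that meets $W$ but not $J$. Since $x_U=y_U$, the bad vertices that generate $U$ are also bad at $y$. Hence $U$ lies in a single cluster $U'$ of $y$. This cluster meets $J$, because $U$ meets $W$. It follows that $W$ is a union of clusters of $x$.

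For each such $U$, the value of $\tau_U\eta(U)$ is the same at $x$ and at $y$. The sum of these values over the disjoint sets $U\subset U'$ is at most the value of $\tau_{U'}\eta(U')$ at $y$. Applying (9) successively to the clusters of $x$ in $W$ gives

$$|\phi_{V_{\le a}}(x)-\phi_{V_{\le a}\setminus W}(x)|\le K\big(\Sigma_J(x)+\Sigma_J(y)\big).$$

The same bound holds at $y$. Finally, $\phi_{V_{\le a}\setminus W}(x)=\phi_{V_{\le a}\setminus W}(y)$ because $J\subset W$. ∎

### 3.2 Bounding the Clusters

For connected $U$, let $B_U$ be the number of bad $j$ with $N^\circ[j]\subset U$, and put $\chi_U=1\{dB_U\ge|U|-1\}$. Then $\chi_U$ depends only on $x_U$, and $\chi_U=1$ whenever $U$ is a cluster.

**Lemma 3.4.** For every connected $U$ we have $E[\chi_U\tau_U^k]\le\theta\,(4/\theta)^{|U|}$.

*Proof.* By Markov's inequality, each vertex is bad with probability at most $2^d/K\le\theta^{-2d^2}$.

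Finner's inequality [10] states that $E[\prod_jF_j]\le\prod_j\|F_j\|_d$ for nonnegative functions on a product space, provided each coordinate is an argument of at most $d$ of them. Consequently, for every $A\subset U$,

$$E\Big[\prod_{j\in A}\theta^{2d\,1\{j\text{ bad}\}}\Big]\le2^{|U|}.\tag{10}$$

We claim that, for every nonempty $S\subset U$,

$$E\big[\theta^{dB_U}(M_S/K)^k\big]\le2^{|U|}.\tag{11}$$

Suppose first that $|S|\le2kd$. At most $2kd^2$ sets $N^\circ[j]$ meet $S$, and they contribute a factor of at most $\theta^{2kd^3}=K^k$ to $\theta^{dB_U}$. The remaining factor is independent of $M_S$. So (11) follows from (10) and Lemma 2.4.

Suppose next that $|S|>2kd$. If $U'\subset S$, $|U'|\ge2$ and $v\in U'$, then $r_i(U')\le|(U'\setminus\{v\})\cap N[i]|$. Hence $\sum_{i\in S}r_i(U')\le d\,\ell(U')$, and this also holds for singletons. Summing the constraints in (3) gives $\kappa_S\ge|S|/d>2k$. Thus $E[M_S^{2k}]\le1$, and (11) follows from (10) by the Cauchy–Schwarz inequality.

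To finish, use $\chi_U\le\theta^{1-|U|}\theta^{dB_U}$ and $\tau_U^k\le1+\sum_S(M_S/K)^k$. The latter bound has $2^{|U|}$ terms, each controlled by (10) or (11). ∎

Replacing $\phi$ by $\lambda\phi$, it suffices to prove (8) for $\lambda=1$. Write $\xi_i=\xi_i(1)$, and assume $\Xi:=\sum_i\xi_i<\infty$. Define

$$\beta_i=(\eta_i-\xi_i)_+,\qquad Z_U=\tfrac12\tau_U\,\beta(U),\qquad L_U=|U|\min\{Z_U,1\}^2+(Z_U-1)_+,$$

$$\Lambda_0=\sum_{U\in\mathcal C(x)}\tau_U\,\xi(U),\qquad\Lambda_1=\sum_{U\in\mathcal C(x)}L_U,\qquad m=p+\theta\,\Xi.$$

**Lemma 3.5.** We have $\|\Lambda_0\|_p\le m$ and $\|\Lambda_1\|_p\le em$.

*Proof.* Let $U(i)$ be the cluster containing $i$. Lemma 3.4 and the count of connected sets give

$$E[\tau_{U(i)}^k]\le\theta\sum_{u\ge1}(4d^2/\theta)^u\le\theta.$$

Since $\Lambda_0=\sum_i\xi_i\tau_{U(i)}$, the triangle inequality yields $\|\Lambda_0\|_p\le\theta\,\Xi\le m$.

For $\Lambda_1$, put $w_U=\chi_U\big((1+L_U/m)^p-1\big)$, which is a function of $x_U$. Then

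$$(1+\Lambda_1/m)^p\le\prod_{U\in\mathcal C(x)}(1+w_U)\le\sum_{\mathcal U}\prod_{U\in\mathcal U}w_U,$$

where $\mathcal U$ ranges over all families of pairwise disjoint connected sets. The factors in each product on the right are independent. Therefore

$$E[(1+\Lambda_1/m)^p]\le\exp\Big(\sum_{U\text{ connected}}E[w_U]\Big).\tag{12}$$

We first bound $w_U$ pointwise. We have

$$(1+L_U/p)^p-1\le e^{|U|}Z_U^2(1+Z_U/p)^{p-2}.$$

For $Z_U\le1$ this follows from $e^{|U|Z_U^2}-1\le Z_U^2e^{|U|}$. For $Z_U>1$ it follows from $1+L_U/p\le(1+|U|/p)(1+(Z_U-1)/p)$ and $1+(Z_U-1)/p\le Z_U$. Since $m\ge p$, convexity gives $(1+L_U/m)^p-1\le\frac pm\big((1+L_U/p)^p-1\big)$. Using $\tau_U\ge1$, we conclude that

$$w_U\le\frac pm\,e^{|U|}\,\chi_U\tau_U^p\cdot\tfrac14\beta(U)^2e^{\beta(U)/2}.\tag{13}$$

By Jensen's inequality, (7) also holds with $\eta_j$ in place of $h_j$. As $e^{\beta_j}\le1+2e^{-\xi_j}\cosh\eta_j$, this gives

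$$\|e^{\beta_j}\|_\rho\le3,\qquad\|\cosh\beta_j-1\|_\rho\le\min\{e^{\xi_j}-1,3\}\le3\xi_j.$$

For $z\ge0$ we have $\cosh z-1=8\sinh^2(z/4)\cosh^2(z/4)\ge z^2e^{z/2}/8$. Combine this with $\beta(U)^2\le|U|\sum_{j\in U}\beta_j^2$ and the independence of the $\beta_j$ to get

$$\big\|\tfrac14\beta(U)^2e^{\beta(U)/2}\big\|_\rho\le2|U|\,3^{|U|}\xi(U)\le6^{|U|}\xi(U).$$

Now apply Hölder's inequality to (13) with exponents $k/p$ and $\rho$. Since $1/2\le p/k\le1$, Lemma 3.4 gives

$$E[w_U]\le\frac pm\,\theta\,\xi(U)\Big(\frac{12e}{\sqrt\theta}\Big)^{|U|}\le\frac pm\,\theta\,\xi(U)\,(2d^2)^{-|U|}.$$

Summing over connected sets yields $\sum_UE[w_U]\le p\,\theta\,\Xi/m\le p$. The claim now follows from (12). ∎

### 3.3 Combining the Bounds

*Proof of Theorem 3.1.* Let $Q$ have a bounded, strictly positive density $f$ with respect to $P$. Put $\Gamma=\|f\|_{p/(p-1)}\ge1$. By Jensen's inequality,

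$$D(Q\|P)=E_Q[\log f]\le p\log\Gamma\le m\Gamma.$$

Take the coupling $(X,Y,I)$ of Lemma A.1, in which $X\sim Q$ and $Y\sim P$, and let $J=\{i:I_i=1\}$. Let $X^{(a)}$ agree with $X$ on the components before $V_a$ and with $Y$ elsewhere. The $Y$-coordinates of $X^{(a)}$ are independent of its $X$-coordinates. Hence its law is absolutely continuous with respect to $P$, and

$$E_Q[\phi]-E[\phi]=\sum_a\mathbb E\big[\phi_{V_{\le a}}(X)-\phi_{V_{\le a}}(X^{(a)})\big].$$

Apply Lemma 3.3 to each term with the set $J\cap V_a$. Since $\Sigma_{J\cap V_a}$ depends only on the coordinates in $V_a$, we obtain

$$E_Q[\phi]-E[\phi]\le2K\,\mathbb E\big[\Sigma_J(X)+\Sigma_J(Y)\big].$$

Put $\alpha_i=\min\{Z_{U(i)},1\}$. From $\eta_i\le\xi_i+\beta_i$ we get

$$\Sigma_J\le\Lambda_0+2\sum_{U\in\mathcal C}(Z_U-1)_++2\sum_iI_i\alpha_i.$$

Moreover, $\sum_i\alpha_i^2=\sum_{U\in\mathcal C}|U|\min\{Z_U,1\}^2$. Lemma A.1, followed by Hölder's inequality and Lemma 3.5, therefore gives

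$$\mathbb E\big[\Sigma_J(X)+\Sigma_J(Y)\big]\le E_Q[\Lambda_0+2\Lambda_1]+E[\Lambda_0+2\Lambda_1]+2D(Q\|P)\le16m\Gamma.$$

We have shown that

$$E\big[f\,(\phi-E[\phi])\big]\le32Km\,\|f\|_{p/(p-1)}.$$

By homogeneity and approximation, this holds for every bounded $f\ge0$. Take $f=\min\{(\phi-E[\phi])_+,L\}^{p-1}$ and let $L\to\infty$ to find $\|(\phi-E[\phi])_+\|_p\le32Km$. The same argument applies to $-\phi$. Hence $\|\phi-E[\phi]\|_p\le64K\theta(p+\Xi)$, which is (8). ∎

### 3.4 Orlicz Norms and Comparison with Earlier Inequalities

Let $\|\cdot\|_{\Psi_q}$ be the Orlicz norm associated with $\Psi_q(z)=e^{z^q}-1$.

**Corollary 3.6.** Suppose that Assumption 2.1 and the degree bound of Theorem 3.1 hold. Write $\sigma^2=\sum_ic_i^2$ and $\kappa=\kappa(G)$.

1. If $h_i\le c_i$, then $\|\phi-E[\phi]\|_p\le C_d\sqrt{2p}\,\sigma$ for $2\le p\le\kappa$. Consequently, if $\kappa\ge2$,
$$P\big(|\phi-E[\phi]|>eC_d\,\sigma\sqrt{2s}\big)\le\begin{cases}e^{-s},&2\le s\le\kappa,\\ e^{-\kappa}(\kappa/s)^{\kappa/2},&s>\kappa.\end{cases}$$
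For separated bounds one may take $\kappa=\kappa^0(G)$.
2. If $\|h_i\|_{\Psi_2}\le c_i$, then $\|\phi-E[\phi]\|_p\le2C_d\sqrt p\,\sigma$ for $2\le p\le\kappa/2$.
3. If $\|h_i\|_{\Psi_1}\le c_i$, then $\|\phi-E[\phi]\|_p\le C_d\big(9\sqrt p\,\sigma+4p\max_ic_i\big)$ for $2\le p\le\kappa/2$.

*Proof.* In part 1 take $\rho=\infty$ and $\xi_i(\lambda)=\lambda^2c_i^2/2$. The tail bound is Markov's inequality with $p=\min\{s,\kappa\}$.

In parts 2 and 3 take $\rho=2$ and expand $\cosh$ in its Taylor series. In part 2,
$$\|h_i^{2l}\|_2\le c_i^{2l}\sqrt{(2l)!}\le c_i^{2l}(2l)!/l!,$$
so $\xi_i(\lambda)=\lambda^2c_i^2$ is admissible. In part 3,
$$\|h_i^{2l}\|_2\le c_i^{2l}\sqrt{(4l)!}\le(2c_i)^{2l}(2l)!,$$
so $\xi_i(\lambda)=8\lambda^2c_i^2$ is admissible when $\lambda c_i\le1/4$. Choose $1/\lambda=\sigma/\sqrt p$ in part 2, and $1/\lambda=\sigma/\sqrt p+4\max_ic_i$ in part 3. ∎

For acyclic $G$, parts 2 and 3 recover [2, Corollary 2.5] up to numerical constants. In part 1, the range of $p$ is optimal for every $G$ by Theorem 2.5. Sums of independent signs show that the order $\sqrt p\,\sigma$ cannot be improved. Table 1 summarizes the comparison.

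| Method | Other variables allowed in $\tilde h_i$ | Norm taken in those variables | Moments controlled |
|---|---|---|---|
| [12, 15, 16] | all | $L^\infty$ | all |
| [4] | all | $L^p$ | up to $p$ |
| [2] | later variables | $L^1$ | all |
| Theorem 3.1 | any digraph $G$ | $L^1$ | up to $\kappa(G)$, which is sharp |

*Table 1. Consequences of (1) for bounds that are uniform in $x_i,\tilde x_i$ once the stated norm is taken. The earlier methods have far smaller constants where they apply.*

## 4 Girth and the Caccetta–Häggkvist Conjecture

For $g\ge2$, let $\delta_g$ be the supremum of $r/n$ over all digraphs with $n$ vertices, minimum out-degree $r$, and girth at least $g$. The Caccetta–Häggkvist conjecture [5] asserts that minimum out-degree $r\ge1$ forces a directed cycle of length at most $\lceil n/r\rceil$. It implies $\delta_g\le1/(g-1)$.

**Theorem 4.1.** If $G$ has finite girth $g$, then

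$$1/\delta_g\le\kappa(G)\le g-1.$$

The infimum of $\kappa(G)$ over digraphs of girth at least $g$ equals $1/\delta_g$. Moreover, the following are equivalent:

1. The Caccetta–Häggkvist conjecture holds.
2. Every digraph of finite girth $g$ has $\kappa(G)=g-1$.
3. Whenever Assumption 2.1 holds with bounded $h_i$ on a digraph of finite girth $g$, we have $\phi\in L^{g-1}(P)$.

**Remark 4.2.** Counting arcs gives $\delta_2\le1$ and $\delta_3\le1/2$. So $\kappa(G)=1$ when $g=2$, and $\kappa(G)=2$ when $g=3$. The bound $\delta_4\le0.3465$ of [11] gives $\kappa(G)>2.88$ when $g\ge4$. Minimum out-degree $r$ is known to force a cycle of length at most $2n/(r+1)$ [6], and one of length at most $n/r+73$ [18]. Hence, unconditionally,

$$\max\{g/2,\ g-73\}\le\kappa(G)\le g-1.$$

*Proof.* Taking $S=U$ to be a shortest cycle and $b_U=1$ in (3) gives $\kappa(G)\le g-1$. Similarly, if $G$ has minimum out-degree $r\ge1$, taking $S=U=V$ and $b_V=1/r$ gives

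$$\kappa(G)\le(n-1)/r.\tag{14}$$

For the lower bound, write $\delta=\delta_g$ and define the matrix $A_{ij}=1_{j\in N(i)}+\delta1_{i=j}$. We claim that for every nonempty $U\subset V$ and every $a\ge0$ supported in $U$,

$$\min_{i\in U}(Aa)_i\le\delta\,a(U).\tag{15}$$

This follows from the standard substitution construction; compare [11, Section 3]. By homogeneity and continuity we may assume that the $a_i$, $i\in U$, are positive integers. Choose a digraph $G_0$ of girth at least $g$ with $L$ vertices and minimum out-degree at least $(\delta-\epsilon)L$. Form $G_i$ from $G_0$ by replacing each vertex with $a_i$ nonadjacent copies. In the disjoint union of the $G_i$, $i\in U$, add all arcs from $G_i$ to $G_j$ whenever $j\in N(i)$.

A cycle in the resulting digraph projects to a nontrivial closed walk, of no greater length, in $G_0$ or in $G$. So its girth is at least $g$. It has $La(U)$ vertices, and those in $G_i$ have out-degree at least $L\big(a(N(i))+(\delta-\epsilon)a_i\big)$. Using the definition of $\delta$ and letting $\epsilon\to0$ proves (15).

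Reversing all arcs preserves the girth, so (15) also holds for the transpose of $A$. By the minimax theorem, each $U$ therefore carries a probability vector $\pi^U$ with $(A\pi^U)_i\le\delta$ for all $i\in U$.

Let $a^U=1_U-\pi^U$ if $|U|\ge2$, and $a^U=1_U$ if $|U|=1$. Then $a^U\ge0$ has total mass $\ell(U)$, and

$$(Aa^U)_i\ge r_i(U)\qquad\text{for all }i.$$

This is clear for singletons. If $|U|\ge2$ and $i\in U$, then $(Aa^U)_i\ge|U\cap N(i)|+\delta-\delta=r_i(U)$. If $|U|\ge2$ and $i\notin U$, then $(Aa^U)_i\ge(|U\cap N(i)|-1)_+=r_i(U)$.

Now let $b$ be feasible in (3) and put $a=\sum_Ub_Ua^U$. Then $(Aa)_i\ge1$ on $S$, so (15) gives $1\le\delta\,a(S)=\delta\sum_Ub_U\ell(U)$. Thus $\kappa(G)\ge1/\delta_g$. Since $\delta_g$ is nonincreasing in $g$, this and (14) identify the infimum.

Statements 2 and 3 are equivalent by Theorem 2.5. Statement 1 implies statement 2 by the lower bound just proved. Finally, statement 2 and (14) give $g\le\lfloor(n-1)/r\rfloor+1=\lceil n/r\rceil$, which is statement 1. ∎

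## 5 Applications

### 5.1 Uniform Laws with Several Types of Samples

The uniform law in [2] concerns objectives with two types of samples, $x$ and $y$. The bound on $x$-differences may depend on $y$, but the bound on $y$-differences must be uniform in $x$. Our results cover any number of types and any pattern of dependence.

**Corollary 5.1.** Let $\mathcal F$ be a nonempty countable family of functions that satisfy Assumption 2.1 with the same $G$ and the same $\tilde h_i$, where $h_i\le c_i$. Let $d$ be as in Theorem 3.1. For independent $X^1,\dots,X^L\sim P$, define

$$\Phi=\sup_{u\in\mathcal F}\Big\{\frac1L\sum_{l=1}^Lu(X^l)-E[u]\Big\}.$$

Then $\|\Phi-\mathbb E[\Phi]\|_p\le C_d\big(2p\sum_ic_i^2/L\big)^{1/2}$ for $2\le p\le\kappa(G)$. For $p>\kappa(G)$ the left side can be infinite for every $L$.

*Proof.* By (4), the functions $u-E[u]$ have a common integrable envelope, so $\Phi$ is integrable. It satisfies (1) with bounds $\tilde h_i/L$ on the disjoint union of $L$ copies of $G$.

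This union has the same exponent as $G$. To see this, take a feasible point of (3) and a copy that meets $S$. Intersect each $U$ with that copy, discarding the sets that become empty or are reduced to a singleton. The gains in that copy are unchanged and the cost does not increase.

Corollary 3.6 now gives the bound. For sharpness, let $\mathcal F$ consist of the nonnegative function from Theorem 2.5. ∎

In particular, the asymmetry in [2, Assumption 3.1] cannot be removed by averaging on both sides. That change creates a cycle of length two, and the empirical objective may then have no moment of order above one, for any amount of sample reuse. With separated bounds, exactly two moments are guaranteed.

### 5.2 Feedback Vertex Sets and Vertex Covers

Give the vertices of a digraph $G$ independent weights $x_j\ge0$ with $E[x_j]\le1$. Let $\phi$ be the least total weight of a set of vertices that meets every directed cycle.

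**Corollary 5.2.** If every vertex has at most $d-1$ neighbors, where $d\ge2$, then

$$\|\phi-E[\phi]\|_p\le d\,C_d\sqrt{2pn}\qquad\text{for }2\le p\le\kappa^0(G).$$

In particular, the minimum weight of a vertex cover in a triangle-free graph of bounded degree has variance $O(n)$.

*Proof.* We have $0\le\phi\le\sum_jx_j$, and $\phi$ is nondecreasing in $x_i$. In any feasible set, $i$ can be replaced by $N(i)$. Hence (1) holds with the separated bound $\tilde h_i=\sum_{j\in N(i)}x_j$, whose mean is at most $d$. Apply Corollary 3.6. For a symmetric digraph the feasible sets are the vertex covers, and Theorem 2.6 gives $\kappa^0(G)\ge2$ in the triangle-free case. ∎

For girth $g$, this covers all $2\le p\le g-73$ under a first-moment assumption alone. Moments of order above $g$ can be infinite, since $\phi$ is at least the minimum of the weights on a shortest cycle.

## 6 Conclusion

The ordering in Birrell's inequality is the infinite-girth case of a general phenomenon. Averaged difference bounds on any digraph give McDiarmid-type moment bounds up to the order $\kappa(G)$, and no further. This order is within an absolute constant of the girth.

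Two questions remain open. The formula $\kappa(G)=g-1$ is proved here only for $g\le3$ and for directed cycles; in general it is equivalent to the Caccetta–Häggkvist conjecture. In addition, our constant $C_d$ is very large, and we do not know whether any dependence on $d$ is necessary.

## Appendix A: The Coupling Inequality

The following form of Marton's inequality [14] is included for completeness.

**Lemma A.1.** Let $Q$ have a bounded, strictly positive density with respect to $P$. There are $X\sim Q$, $Y\sim P$ and $I\in\{0,1\}^n$ such that $X_i=Y_i$ whenever $I_i=0$, and $(Y_j)_{j\ge i}$ is independent of $(X_j,Y_j,I_j)_{j<i}$ for each $i$. Moreover, for all bounded measurable $\alpha_i\ge0$,

$$\sum_i\mathbb E\big[I_i(\alpha_i(X)+\alpha_i(Y))\big]\le D(Q\|P)+\frac12\sum_i\big(E_Q[\alpha_i^2]+E[\alpha_i^2]\big).$$

*Proof.* Construct the variables in order. Let $q_i$ be the conditional density under $Q$, with respect to $P_i$, of coordinate $i$ given $X_1,\dots,X_{i-1}$. Draw $Y_i\sim P_i$ independently of the past. With probability $\min\{1,q_i(Y_i)\}$, set $X_i=Y_i$ and $I_i=0$. Otherwise set $I_i=1$ and draw $X_i$ from the law proportional to $(q_i-1)_+\,dP_i$.

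Then $X_i$ has conditional density $q_i$, which gives the stated marginals and independence. Given the first $i$ steps, the law of the later $X$'s depends only on $X_1,\dots,X_i$, and the later $Y$'s have their unconditional law. Hence

$$\mathbb P(I_i=1\mid X)=\big(1-1/q_i(X_i)\big)_+,\qquad\mathbb P(I_i=1\mid X_1,\dots,X_{i-1},Y)=\big(1-q_i(Y_i)\big)_+.$$

Using $uv\le(u^2+v^2)/2$, the $i$-th term on the left of the claimed bound is at most

$$\frac12\big(E_Q[\alpha_i^2]+E[\alpha_i^2]\big)+\mathbb E\int\frac{(q_i-1)^2}{2\max\{q_i,1\}}\,dP_i.$$

By Taylor's theorem, the last integrand is at most $q_i\log q_i-q_i+1$. Summing over $i$ and using the chain rule for relative entropy completes the proof. ∎

## References

[1] M. Abo Khamis, P. G. Kolaitis, H. Q. Ngo and D. Suciu, *Bag query containment and information theory*, ACM Trans. Database Syst. 46 (2021); arXiv:1906.09727.

[2] J. Birrell, *Concentration inequalities for stochastic optimization of unbounded objective functions with application to denoising score matching*, arXiv:2502.08628.

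[3] J. Birrell, *A generalized McDiarmid inequality: non-uniform unbounded differences and sample reuse*, arXiv:2610.17159.

[4] S. Boucheron, O. Bousquet, G. Lugosi and P. Massart, *Moment inequalities for functions of independent random variables*, Ann. Probab. 33 (2005).

[5] L. Caccetta and R. Häggkvist, *On minimal digraphs with given girth*, Congr. Numer. 21 (1978).

[6] V. Chvátal and E. Szemerédi, *Short cycles in directed graphs*, J. Combin. Theory Ser. B 35 (1983).

[7] R. Combes, *An extension of McDiarmid's inequality*, arXiv:1511.05240.

[8] J. T. Cox and R. Durrett, *Some limit theorems for percolation processes with necessary and sufficient conditions*, Ann. Probab. 9 (1981).

[9] H. Eshima, A. R. Esposito and A. Paudice, *A one-sided McDiarmid-type inequality for heavy tails via reverse KL tensorization*, arXiv:2610.21103.

[10] H. Finner, *A generalization of Hölder's inequality and some probability inequalities*, Ann. Probab. 20 (1992).

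[11] J. Hladký, D. Král' and S. Norin, *Counting flags in triangle-free digraphs*, Combinatorica 37 (2017).

[12] A. Kontorovich, *Concentration in unbounded metric spaces and algorithmic stability*, ICML 2014.

[13] R. Latała, *Estimation of moments of sums of independent real random variables*, Ann. Probab. 25 (1997).

[14] K. Marton, *A measure concentration inequality for contracting Markov chains*, Geom. Funct. Anal. 6 (1996).

[15] A. Maurer and M. Pontil, *Concentration inequalities under sub-Gaussian and sub-exponential conditions*, NeurIPS 2021.

[16] C. McDiarmid, *On the method of bounded differences*, Surveys in Combinatorics, 1989.

[17] T. S. Motzkin and E. G. Straus, *Maxima for graphs and a new proof of a theorem of Turán*, Canad. J. Math. 17 (1965).

[18] J. Shen, *On the Caccetta–Häggkvist conjecture*, Graphs Combin. 18 (2002).

[19] L. Warnke, *On the method of typical bounded differences*, Combin. Probab. Comput. 25 (2016).

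[20] R. R. Zhang, X. Liu, Y. Wang and L. Wang, *McDiarmid-type inequalities for graph-dependent variables and stability bounds*, arXiv:1909.02330.
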